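# A Universality Theorem for Anchored PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic context-free grammar (PCFG) is anchored if every nonterminal generates some word that no other nonterminal generates. Clark and Fijalkow (2020) proved that anchored PCFGs are identifiable from strings under two further conditions. We ask what the anchors determine on their own. We show that the set of anchored PCFGs defining one distribution over strings can be homeomorphic to any compact semialgebraic set, even when no sentence has more than four words. A unique anchored grammar may need parameters of any algebraic degree, and may need doubly exponentially many sentences to be learned. Finding out whether a finite distribution has an anchored grammar takes polynomial time when both further conditions are required, is NP-complete when one is dropped, and is $\exists\mathbb R$-complete when the other is dropped. Deciding identifiability is $\forall\mathbb R$-complete. Universality also holds, for compact algebraic sets, among grammars that contain every binary production.

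## 1 Introduction

This paper describes how far the strings of an anchored PCFG can fall short of determining its trees. We suppose that the distribution over strings is known exactly, and consider all of the anchored PCFGs that define it. We call this set the *fibre* of the distribution. A learner that assumes only anchoring can recover the true grammar only if it can single out one member of the fibre.

For simpler models, anchors remove most of the difficulty. The nonnegative factorizations of a matrix can form an arbitrarily complicated set (Shitov, 2016), whereas an anchored factorization can be found in polynomial time (Arora et al., 2012). Anchors likewise make hidden Markov models learnable under a rank condition (Stratos et al., 2016). For PCFGs, Clark and Fijalkow (2020) need two more assumptions, local unambiguity and strict upward monotonicity.

Some extra assumption is clearly necessary. Take the productions $S\to AB\mid CA$, $B\to AA$ and $C\to AA$, and give each nonterminal an anchor. The sentence $aaa$ has two bracketings, and weight can be moved from one to the other without changing any string probability. One might hope that this example is representative, so that a fibre is always a convex set of such trade-offs and can be found by linear programming.

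We show that this is far from true, and our contributions are the following. First, every system of polynomial equations and weak inequalities on the unit cube describes the possible bracketing probabilities of some distribution over sentences of at most four words (Section 3). Second, we determine what each of the two extra conditions contributes computationally, and we show that deciding identifiability is as hard as deciding that a polynomial system has no real solution (Section 4). Finally, we show that universality does not depend on sparsity or on the nonnegativity of the weights (Section 5). In all of these constructions the nonterminals and their anchors can be read directly from the data.

## 2 Definitions

We largely use the notation of Clark and Fijalkow (2020). A CFG has terminals $\Sigma$, nonterminals $V$, a start symbol $S$, and productions $A\to a$ and $A\to BC$ with $B,C\ne S$. Every symbol is assumed to occur in the derivation of some sentence, and we identify grammars that differ only in the names of their nonterminals. The empty string is $\lambda$. A context is a pair of strings $(l,r)$, and $w^\triangleright$ is the set of contexts for which $lwr$ is a sentence.

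A weighted CFG gives each production a positive weight; absent productions have weight zero. The weight of a tree is the product of the weights of its productions, and the weight of a string is the sum over its trees. The inside value $I(A)$ is the total weight of the complete trees with root $A$. In a PCFG the weights for each left-hand side sum to one, and we require $I(S)=1$, which implies $I(A)=1$ for all $A$.

### 2.1 Structural Conditions

**Condition 2.1.** A CFG is *anchored* if each nonterminal $A$ has a production $A\to a$ whose terminal occurs in no other production. Such an $a$ is an anchor of $A$.

**Condition 2.2.** A CFG is *locally unambiguous* if for each production there are a sentence and a span of it such that every parse of the sentence uses that production over that span.

**Condition 2.3.** A CFG is *strictly upward monotonic* if adding any production over its existing symbols enlarges its language.

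**Definition 2.1.** The *fibre* $\mathfrak F(\mathbb P)$ of a distribution $\mathbb P$ over strings is the set of all anchored PCFGs that define $\mathbb P$.

Neither the nonterminals nor the productions are fixed in this definition. We use the following results, where $\mathbb E(a)$ is the expected number of occurrences of $a$ in a sentence.

**Fact 2.1** (Clark and Fijalkow, 2020, Lemmas 3.1 and 3.3 and Section 4.1). *Let $G\in\mathfrak F(\mathbb P)$, where $\mathbb P$ has finite expected length. Let $a,b,c$ be anchors of $A,B,C$, and let $d$ be any terminal.*

1. *If $G$ is locally unambiguous, its distribution over trees is obtained by giving its productions the weights*
$$\theta(A\to d)=\mathbb E(a)\inf_{(l,r)\in a^\triangleright}\frac{\mathbb P(ldr)}{\mathbb P(lar)},\qquad \theta(A\to BC)=\frac{\mathbb E(a)}{\mathbb E(b)\mathbb E(c)}\inf_{(l,r)\in a^\triangleright}\frac{\mathbb P(lbcr)}{\mathbb P(lar)}.$$
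2. *If $G$ is strictly upward monotonic, then $A\mapsto a^\triangleright$ is a bijection from $V$ to the inclusion-minimal context sets of terminals. Moreover, $A\to d$ is a production iff $a^\triangleright\subseteq d^\triangleright$, and $A\to BC$ is a production iff $a^\triangleright\subseteq(bc)^\triangleright$.*

### 2.2 Real Complexity

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It contains NP, and $\forall\mathbb R$ is the class of complementary problems.

**Fact 2.2.** *It is $\exists\mathbb R$-hard to decide whether a system of rational quadratic equations has a real solution, even when all of its real solutions are known to lie in $(0,1)^n$.*

Indeed, Abrahamsen et al. (2018, Theorem 7) prove hardness for equations $x=1$, $x+y=z$ and $xy=1$ with all variables restricted to $[1/2,2]$. We can enforce this range by an equation $(x-5/4)^2+(x'-1)^2=9/16$ with a new variable $x'$ for each $x$, and then divide every variable by 4.

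## 3 Universality

### 3.1 Fixing the Nonterminals

Call $\mathbb P$ *independent* if the functions $(l,r)\mapsto\mathbb P(lar)$, for $a\in\Sigma$, are linearly independent. This holds in particular if every terminal has a *private context*, that is, a context in which it occurs and no other single terminal does.

**Lemma 3.1.** *If $\mathbb P$ is independent, every PCFG for $\mathbb P$ has at least $|\Sigma|$ nonterminals. In a member of $\mathfrak F(\mathbb P)$, the lexical productions form a bijection between $V$ and $\Sigma$.*

*Proof.* We have $\mathbb P(lar)=\sum_A O_A(l,r)\,\theta(A\to a)$, where $O_A(l,r)$ is the total weight of the trees with root $S$ and yield $lAr$. Hence $|V|\ge|\Sigma|$. Distinct nonterminals have distinct anchors, so an anchored grammar has $|V|=|\Sigma|$ and every terminal is an anchor. □

In this situation we use corresponding lower and upper case letters for a terminal and its nonterminal. The anchor $s$ of $S$ is the only one-word sentence. A weighted CFG of this shape is in *unit form* if all of its lexical weights are 1.

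**Lemma 3.2.** *If $\mathbb P$ is independent and has the single one-word sentence $s$, then $\mathfrak F(\mathbb P)$ is in bijection with the grammars in unit form whose string weights are $\mathbb P(w)/\mathbb P(s)$. The bijection multiplies the weights of all trees by the same constant.*

*Proof.* Given a PCFG $\theta$, give $A\to BC$ the weight
$$\theta(A\to BC)\,\theta(B\to b)\,\theta(C\to c)/\theta(A\to a).$$
The weight of each tree with root $A$ is then divided by $\theta(A\to a)$. Conversely, the inside values of such a grammar in unit form are finite, because $I(S)$ is finite and every symbol is used. The inverse map is the usual normalization (Chi, 1999), which multiplies the weight of $A\to BC$ by $I(B)I(C)/I(A)$ and gives $A\to a$ the weight $1/I(A)$. □

### 3.2 Riccati Systems

The weights of four-word sentences will impose a quadratic matrix equation of the following kind.

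**Definition 3.1.** A *Riccati system* has a finite set of rows $i,j,\dots$, a finite set of columns $h,k,\dots$, a 0/1 matrix $M=(M_{ik})$, and nonnegative matrices $\alpha=(\alpha_{ik})$, $\beta=(\beta_{jk})$, $\gamma=(\gamma_{ij})$ and $\delta=(\delta_{hk})$ such that, entry by entry,
$$\alpha\ge\gamma M,\qquad \beta\ge\gamma^{\top}M. \tag{1}$$
A *solution* is a matrix $X$ with $0\le X\le M$ and
$$X^{\top}\alpha+\beta^{\top}X-X^{\top}\gamma X=\delta. \tag{2}$$
It is *interior* if $0<X_{ik}<1$ whenever $M_{ik}=1$.

Given such a system, take a terminal $s$, terminals $a_k,u_k,v_k$ for each column, and terminals $b_i,c_i,d_i$ for each row. Let $\mathbb P$ be proportional to the following weights, with all other strings having weight zero.

| String | Weight |
|---|---|
| $s,\ a_ku_k,\ v_ka_k,\ b_id_i,\ d_ic_i$ | $1$ |
| $b_ib_j$ | $\gamma_{ij}$ |
| $a_ka_kd_i$ | $M_{ik}$ |
| $b_ia_ka_k$ | $\alpha_{ik}$ |
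| $a_ka_kb_j$ | $\beta_{jk}$ |
| $a_ha_ha_ka_k$ | $\delta_{hk}$ |

For $0\le X\le M$, let $G(X)$ be the grammar in unit form with the binary weights below. They are nonnegative by (1).

| Production | Weight |
|---|---|
| $S\to A_kU_k\mid V_kA_k\mid B_iD_i\mid D_iC_i$ | $1$ |
| $S\to B_iB_j$ | $\gamma_{ij}$ |
| $B_i\to A_kA_k$ | $X_{ik}$ |
| $U_k\to A_kD_i$ | $(M-X)_{ik}$ |
| $V_k\to B_iA_k$ | $(\alpha-\gamma X)_{ik}$ |
| $U_k\to A_kB_j$ | $(\beta-\gamma^{\top}X)_{jk}$ |

The *left-branching probability* of a sentence $xyz$ is the probability, given that yield, of the bracketing $((xy)z)$.

**Lemma 3.3.** *Every terminal has a private context, and normalizing $G(X)$ gives a homeomorphism from the set of solutions onto $\mathfrak F(\mathbb P)$. If $M_{ik}=1$, the left-branching probability of $a_ka_kd_i$ is $X_{ik}$. All interior solutions give the same CFG, and it is strictly upward monotonic.*

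*Proof.* The following table lists a private context for each terminal, together with all the two-word strings that can fill it.

| Terminal | Private context | Two-word fillers |
|---|---|---|
| $s$ | $(\lambda,\lambda)$ | the two-word sentences |
| $a_k$ | $(\lambda,u_k)$ | none |
| $c_i$ | $(d_i,\lambda)$ | none |
| $d_i$ | $(\lambda,c_i)$ | none |
| $b_i$ | $(\lambda,d_i)$ | $a_ka_k$ if $M_{ik}=1$ |
| $u_k$ | $(a_k,\lambda)$ | $a_kd_i$ if $M_{ik}=1$; $a_kb_j$ if $\beta_{jk}>0$ |
| $v_k$ | $(\lambda,a_k)$ | $b_ia_k$ if $\alpha_{ik}>0$ |

Lemma 3.2 therefore applies. Consider any grammar in unit form with the required string weights. If it contains $Y\to ZZ'$, then $zz'$ fills every context of $y$, so its productions are among those listed for $G(X)$. The two-word sentences fix the weights of the productions of $S$.

Let $X_{ik}$ be the weight of $B_i\to A_kA_k$. The trees that bracket $a_ka_k$ together contribute $X_{ik}$ to $a_ka_kd_i$, contribute $(\gamma X)_{ik}$ to $b_ia_ka_k$, and contribute $(\gamma^\top X)_{jk}$ to $a_ka_kb_j$. Each of these strings has just one other possible tree, whose weight is that of a single production of $U_k$ or $V_k$. Hence $0\le X\le M$, and the grammar is $G(X)$.

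Conversely, every $G(X)$ gives the required weights to all strings of length at most three. Its only longer sentences have the form $a_ha_ha_ka_k$, and their trees begin with $S\to B_iB_j$, $S\to V_kA_k$ or $S\to A_hU_h$. The weight of this string is thus the $(h,k)$ entry of
$$X^\top\gamma X+X^\top(\alpha-\gamma X)+(\beta-\gamma^\top X)^\top X,$$
which is the left side of (2). This proves that the map is a bijection. It is continuous because the inside values are polynomials in $X$ and are at least 1. Since the set of solutions is compact, the map is a homeomorphism.

If $X$ is interior, then $(\gamma X)_{ik}$ is either zero or strictly less than $(\gamma M)_{ik}$. So $(\alpha-\gamma X)_{ik}>0$ exactly when $\alpha_{ik}>0$, and similarly for $\beta$. Every filler in the table then corresponds to a production of $G(X)$. Any further production, lexical or binary, would put a new filler into a private context. □

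### 3.3 Encoding Polynomials

Call $K\subseteq[0,1]^n$ *basic* if it consists of the points of the cube that satisfy finitely many polynomial equations and weak inequalities. A point of $K$ is *strict* if it lies in $(0,1)^n$ and satisfies the inequalities strictly.

**Lemma 3.4.** *For every basic $K$ there is a Riccati system whose solutions are mapped homeomorphically onto $K$ by reading off $n$ of their entries. Strict points correspond to interior solutions. Rational coefficients give a rational system, which can be computed in polynomial time if the degrees are bounded.*

*Proof.* Introduce a variable for each monomial that occurs, using a chain of equations $x_r=x_ix_j$. Replace each inequality $g\ge0$ by $g=cx$, where $x$ is new and $c$ exceeds the sum of the absolute values of the coefficients of $g$. Then give every variable $x_i$ a complement $\bar x_i$, with the equation $x_i+\bar x_i=1$. The new variables are polynomials in the old ones. They lie in $[0,1]$ on $K$, and in $(0,1)$ at strict points.

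Make each of these variables a row, with $M=1$ in column 0 and nowhere else. Matrix entries not mentioned below are zero.

For a linear equation, add multiples of the equations $x_i+\bar x_i=1$, where necessary, to make its coefficients and its right side nonnegative. Create a column $k$ containing no variables. Put the coefficients in column $k$ of $\alpha$, and the right side in $\delta_{0k}$. Entry $(0,k)$ of (2) is then this equation.

For an equation $x_r=x_ix_j$, create a column $k$ and a row $y$ with $M_{yk}=1$, and write $y$ also for the variable $X_{yk}$. We make entries $(k,0)$ and $(0,k)$ of (2) read
$$y+\bar x_j=1,\qquad (x_r+x_i+\bar x_i+\bar x_j)+y-x_iy=2.$$
To do so, set $\alpha_{y0}=\beta_{y0}=\gamma_{iy}=1$, $\delta_{k0}=1$ and $\delta_{0k}=2$. Let column $k$ of $\beta$ select $\bar x_j$, and let column $k$ of $\alpha$ hold the coefficients of the sum in parentheses. The first equation says that $y=x_j$, and the second then says that $x_r=x_ix_j$.

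All other entries of (2) read $0=0$. The only nonzero entries of $\gamma M$ and $\gamma^\top M$ are $(\gamma M)_{ik}=1\le\alpha_{ik}$ and $(\gamma^\top M)_{y0}=1=\beta_{y0}$, one pair for each product. So (1) holds. □

Combining Lemmas 3.1, 3.3 and 3.4 gives our main result.

**Theorem 3.1.** *For every basic $K\subseteq[0,1]^n$ there are a distribution $\mathbb P$ over sentences of at most four words, and three-word sentences $w_1,\dots,w_n$, such that the map*
$$G\longmapsto\big(\text{left-branching probability of }w_i\text{ under }G\big)_{i=1}^n$$
*is a homeomorphism from $\mathfrak F(\mathbb P)$ onto $K$. Moreover:*

- *Every terminal has a private context, and every member of the fibre has the fewest nonterminals of any PCFG for $\mathbb P$.*
- *The grammars at strict points share one strictly upward monotonic CFG.*
- *If $K$ is defined with rational coefficients, then $\mathbb P$ is rational.*

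For independent distributions, four words is the least length at which this can happen. Suppose that no sentence has more than three. In unit form the weights for $S$ are fixed. Another production $Y\to ZZ'$ can be present only if $y^\triangleright\subseteq(zz')^\triangleright$, and productions that pass this test never lead out of the language. The weights of three-word strings are linear in the weights of these productions, so the unit forms of the fibre make up a convex set.

### 3.4 Consequences for Learning

**Corollary 3.1.** *Every compact semialgebraic set is homeomorphic to the fibre of a rational distribution over sentences of at most four words.*

*Proof.* Such a set is homeomorphic to a finite simplicial complex (Bochnak et al., 1998, Chapter 9). The complex is the basic set defined by $\sum_i x_i=1$ and by $\prod_{i\in N}x_i=0$ for each set $N$ of vertices that is not a face. □

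**Corollary 3.2.** *For every algebraic number $\xi\in(0,1)$ there is a rational distribution with exactly one anchored PCFG, under which some sentence has left-branching probability $\xi$.*

*Proof.* Define $K=\{\xi\}$ by the minimal polynomial of $\xi$ and a rational isolating interval. □

So even for identifiable grammars with finite languages, the formulas of Fact 2.1 have no replacement built from arithmetic, minima and radicals. Identifiability also gives very little statistical control.

**Corollary 3.3.** *For every $m\ge1$ there are PCFGs $G_0$ and $G_1$ on one anchored, strictly upward monotonic CFG, with $O(m)$ nonterminals and sentences of at most four words, such that:*

1. *Each is the only member of its fibre.*
2. *All of their parameters are $\Omega(1/m)$, and those of $G_0$ are rationals of $O(\log m)$ bits.*
3. *Some sentence of probability $\Omega(1/m)$ has left-branching probability $1/10$ under $G_0$ and $9/10$ under $G_1$.*
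4. *Telling them apart with probability $2/3$ requires at least $2^{2^m}/3$ sampled sentences.*

*Proof.* Apply the construction to the equations
$$x_1-\tfrac12=\tfrac12\big(x_0-\tfrac1{10}\big),\qquad x_{i+1}-\tfrac12=\big(x_i-\tfrac12\big)^2\quad(1\le i\le m),\qquad x_{m+1}=\tfrac12+c.$$
For $c=0$ the only solution in the cube has $x_0=1/10$. For $c=(2/5)^{2^m}$ the only one has $x_0=9/10$. Both are strict, which gives the common CFG and items 1 and 3.

In both solutions every variable, including the auxiliary ones, lies in $[1/10,9/10]$. Thus the nonzero weights in unit form are bounded below by a constant, and for $G_0$ they come from a fixed finite set of rationals. The total string weight is $O(m)$, and every inside value lies between 1 and this total. Item 2 follows.

The two tables of string weights differ in one entry, by less than $2^{-2^m}$. Samples of $N$ sentences are therefore within total variation distance $N2^{-2^m}$, and a successful test needs this distance to be at least $1/3$. □

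For grammars with sentences this short and parameters this large, every sentence has probability $m^{-O(1)}$. If local unambiguity also held, polynomially many samples would suffice to evaluate the formulas of Fact 2.1 accurately.

## 4 Complexity

### 4.1 Finding a Grammar

**Theorem 4.1.** *Given a finite list of strings with positive rational probabilities summing to one, consider the problem of deciding whether some anchored PCFG defines this distribution. Its complexity depends as follows on the conditions required of the grammar.*

| | Local unambiguity required | Not required |
|---|---|---|
| **Strict upward monotonicity required** | in P | $\exists\mathbb R$-complete |
| **Not required** | NP-complete | $\exists\mathbb R$-complete |

*The hardness results hold for sentences of at most four words.*

*Proof.* An anchored CFG has at most $|\Sigma|$ nonterminals, so it has polynomial size. We use three polynomial-time tests.

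First, we can test whether a grammar with rational weights defines the listed distribution. We check that it is nonrecursive, that no sentence is longer than the longest listed string, that the listed strings have the correct weights, and that the total weight is one.

Second, if the language is the listed one, we can test local unambiguity. For each production, sentence and span, we compare the number of parses with the number that use the production over that span.

Third, under the same assumption we can test monotonicity. A sentential form is derivable iff replacing its nonterminals by anchors gives a sentence. Hence adding $A\to BC$ preserves the language iff $a^\triangleright\subseteq(bc)^\triangleright$, and similarly for lexical productions.

If both conditions are required, Fact 2.1 yields a single candidate, which we test. If only local unambiguity is required, we guess the CFG, compute its weights from Fact 2.1, and test it. In the other two cases we guess the CFG and real production probabilities, and require that the inside algorithm return the listed values. These sum to one, so no other string is generated. This proves the upper bounds.

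For $\exists\mathbb R$-hardness, apply Theorem 3.1 to a system from Fact 2.2. The fibre is nonempty iff the system is solvable, and all of its members are strictly upward monotonic.

For NP-hardness we use exact cover (Karp, 1972), which asks whether $Jx=\mathbf 1$ has a 0/1 solution for a given 0/1 matrix $J$. Apply Lemma 3.4 to these equations. Then $\beta=\gamma=0$, all variables are in column 0, and each nontrivial equation says that some set of variables sums to one.

The production $U_0\to A_0D_i$ can be used only in the sentence $a_0a_0d_i$. If $0<X_{i0}<1$, this production is present and the sentence also has a parse without it, so local unambiguity fails. If instead $X$ is a 0/1 solution, every sentence of at most three words has one parse. So does each four-word sentence, since exactly one variable in its equation is nonzero. The grammar is then unambiguous. □

### 4.2 Deciding Identifiability

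We can ask about the identifiability of one PCFG, or of all PCFGs on a given CFG. In this subsection the inputs are anchored, are strictly upward monotonic, and have no sentence of more than four words.

**Theorem 4.2.** *It is $\forall\mathbb R$-complete to decide whether such a PCFG, with rational parameters, is the only member of its fibre.*

*Proof.* Its distribution can be listed in polynomial time. A second member of the fibre can be guessed and checked as in Theorem 4.1, naming each nonterminal by its first anchor in a fixed order so as to exclude renamings.

For hardness, take equations $f_k(x)=0$ from Fact 2.2, with solution set $K$. The equations
$$(t-\tfrac13)(t-\tfrac23)=0,\qquad(t-\tfrac23)f_k(x)=0,\qquad(t-\tfrac13)(x_i-\tfrac12)=0 \tag{3}$$
define the union of $K\times\{1/3\}$ and the point $(1/2,\dots,1/2,2/3)$. The grammar at this strict rational point can be computed in polynomial time. It is alone in its fibre iff $K$ is empty. □

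Call a CFG *identifiable* if distinct PCFGs with exactly its productions always define distinct distributions over strings. Conditions 2.1–2.3 are sufficient for this property. Its hardness needs another argument, because the input no longer contains any numbers. We use a geometric problem, and encode arithmetic in the classical manner of von Staudt.

An instance of the *ray problem* consists of sign vectors $\sigma_1,\dots,\sigma_m\in\{+,0,-\}^3$ and a family of subsets of $\{1,\dots,m\}$. It asks for vectors $z_i\in\mathbb R^3$ with signs $\sigma_i$ such that, for each subset $C$ in the family, some combination of the $z_i$, $i\in C$, with strictly positive coefficients is zero.

**Lemma 4.1.** *The ray problem is $\exists\mathbb R$-hard.*

*Proof.* Start from Fact 2.2. Clear denominators, move negative terms to the other side, add 1 to both sides, and name the intermediate values. This gives equations $x+y=z$ and $xy=z$, to be solved in positive reals, with one distinguished variable equal to 1.

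In the ray problem, vectors matter only up to positive factors. A two-element subset provides the negative of a vector, and a sign vector with one nonzero entry provides a signed basis vector $\pm e_k$. We can therefore require that a vector be a strictly positive combination of two others, which we write $z\in\langle z',z''\rangle$.

For each variable $x$ take vectors whose signs force the forms
$$p_x=e_1-x'e_2,\qquad q_x=e_2-x''e_3,\qquad r_x=e_1-x'''e_3,$$
with $x',x'',x'''>0$. After rescaling the coordinates, the distinguished variable has $p_1=e_1-e_2$ and $q_1=e_2-e_3$.

Now $e_1-ce_3\in\langle e_1-ae_2,\ e_2-be_3\rangle$ iff $c=ab$. So the requirements $r_x\in\langle p_x,q_1\rangle$ and $r_x\in\langle p_1,q_x\rangle$ say that $x'=x''=x'''$, and we take this number as the value of $x$. The requirement $r_z\in\langle p_x,q_y\rangle$ then says that $z=xy$.

For addition, take a vector $t$ with signs $(+,-,-)$ and require
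$$t\in\langle p_1,-e_3\rangle,\qquad t\in\langle r_x,-e_2\rangle,\qquad t\in\langle r_z,-q_y\rangle.$$
The first says that $t$ is a multiple of some $e_1-e_2-ce_3$, the second that $c=x$, and the third that $c=z-y$. □

**Theorem 4.3.** *It is $\forall\mathbb R$-complete to decide whether an anchored, strictly upward monotonic CFG with sentences of at most four words is identifiable.*

*Proof.* Failure of identifiability is witnessed by two parameter vectors that agree on polynomially many strings, which gives membership.

For hardness, let $M,\alpha,\beta$ be 0/1 matrices and let $\gamma=0$. Let $G$ be the CFG of $G(M/2)$. Choosing $\delta$ so that $M/2$ is a solution, Lemma 3.3 shows that $G$ is a valid input. We claim that $G$ fails to be identifiable iff
$$\Delta^\top\alpha'+\beta'^\top\Delta=0 \tag{4}$$
for some nonzero real $\Delta$ supported within $M$, and some nonnegative $\alpha',\beta'$ with the same supports as $\alpha,\beta$.

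Given these, and small $\epsilon>0$, the matrices $M/2\pm\epsilon\Delta$ are two interior solutions of one Riccati system with coefficients $\alpha',\beta'$. Conversely, take two distinct weightings of $G$ in unit form with equal string weights. They agree on the productions of $S$. The sentences $b_ia_ka_k$ and $a_ka_kb_j$ have one parse each, so the weightings also agree on $V_k\to B_iA_k$ and $U_k\to A_kB_j$. Let $\alpha'$ and $\beta'$ be the weights of these sentences, and let $\Delta_{ik}$ be the difference between the two weights of $B_i\to A_kA_k$. The four-word sentences give (4). If $\Delta$ were zero, the sentences $a_ka_kd_i$ would force all remaining weights to agree. This proves the claim.

Now take an instance of the ray problem. Begin with rows $1,\dots,m$ and columns $1,2,3$, and set $M_{ih}=1$ iff $\sigma_i(h)\ne0$. For each $i$, add a column $k_i$ and two rows $i^+,i^-$, which have $M=1$ in that column only. Write $\Delta_i^\pm$ for their entries of $\Delta$. The nonzero entries of $\alpha$ and $\beta$ are as follows.

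1. For each subset $C$ of the instance, and each pair $C=\{i^+,i^-\}$, add a column $C$ with no variables, and set $\alpha_{jC}=1$ for $j\in C$.
2. For $i<m$, set $\alpha_{i^+,k_{i+1}}=\beta_{(i+1)^-,k_i}=1$.
3. Set $\alpha_{i,k_i}=1$. For $h\in\{1,2,3\}$, set $\beta_{i^-,h}=1$ if $\sigma_i(h)=+$, and $\beta_{i^+,h}=1$ if $\sigma_i(h)=-$.

Column $C$ of (4) says that a strictly positive combination of the rows of $\Delta$ indexed by $C$ vanishes. In particular $\Delta_i^+$ and $\Delta_i^-$ have opposite signs, where both may be zero. Entry $(k_i,k_{i+1})$ says the same of $\Delta_i^+$ and $\Delta_{i+1}^-$. Thus all $\Delta_i^+$ have a common sign $\eta$. Entry $(h,k_i)$ says that $\Delta_{ih}$ has sign $\eta\,\sigma_i(h)$. All other entries of (4) are trivial.

If $\Delta\ne0$ then $\eta\ne0$, and $z_i=\eta(\Delta_{i1},\Delta_{i2},\Delta_{i3})$ solves the ray problem. Conversely, given a solution, put $\Delta_{ih}=z_i(h)$ and $\Delta_i^\pm=\pm1$. For the subsets of the instance, let $\alpha'$ hold the vanishing combinations. Give the entries of $\beta'$ in item 3 the values $|z_i(h)|$, and all other entries in the supports the value 1. Then (4) holds. □

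## 5 Dense Grammars

So far we have excluded unwanted productions by using strings of probability zero. We now consider anchored grammars that are *dense*, in the sense that every binary production is present. We first prove universality when weights may be negative, and then make all weights positive by a change of basis.

### 5.1 Signed Grammars

We work with real power series in noncommuting letters from an alphabet $\Theta$. A *quadratic form* is a linear combination of two-letter words. A *signed grammar* $Q$ consists of a quadratic form $Q_t$ for each $t\in\Theta$, and a start form $Q_S$. It is a grammar in unit form whose binary weights are the coefficients of these forms.

There is a unique substitution $\phi$ of series without constant term such that
$$\phi(t)=t+\phi(Q_t)\qquad(t\in\Theta).$$
The *series* of $Q$ is $\phi(Q_S)$, whose coefficients are the weights of the sentences of length at least two. For any quadratic form $B$, the degree three part of $\phi(B)$ is $\partial B$, where $\partial$ is linear and $\partial(tt')=Q_tt'+tQ_{t'}$.

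**Example 5.1.** Let $\Theta=\{a,b,c\}$, let $T$ be large, and put $u=a+T^{-2}(b+c)$. Take
$$Q_S=ub+cu+uu,\qquad Q_a=T^{-2}uu,\qquad Q_b=p\,uu,\qquad Q_c=q\,uu,$$
where $(p,q)$ is $(T,1)$ or $(1,T)$. Every binary weight is positive. In both cases $\phi(u)=u+T^{-2}(T+2)\phi(u)^2$, and the series is
$$\phi(u)b+c\phi(u)+\phi(u)^2+(T+1)\phi(u)^3.$$
As $T\to\infty$ the coefficients of $\phi(u)$ sum to $1+o(1)$, so the total weight is $T(1+o(1))$. The bracketing $(a(aa))$ has weight at least $T$ in the first grammar, and $((aa)a)$ has weight at least $T$ in the second. Thus two dense anchored PCFGs with four nonterminals can agree on strings, while their distributions over unlabeled trees are at total variation distance arbitrarily close to 1.

**Lemma 5.1.** *Let $\Gamma\subseteq\Theta$, and let $D_t$, for $t\in\Gamma$, be homogeneous of degree $d$ with $\sum_{t\in\Gamma}(tD_t+D_tt)=0$. Then the $D_t$ involve only letters of $\Gamma$, and if $d=2$ they are all zero.*

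*Proof.* Moving the first letter of each word to the end sends $\pi=\sum tD_t$ to $-\pi$. So every rotation of a word occurring in $\pi$ begins with a letter of $\Gamma$. If $d=2$, three rotations give $\pi=-\pi$. □

Let $K$ be a nonempty compact real algebraic set. After adding variables for monomials, we may assume that it is defined by $x_0=1$ and by equations $f_k(x)=\sum_{i,j=0}^n\gamma^k_{ij}x_ix_j=0$.

Take *inner* letters $a,b$, together with $u_i,m_i,v_i$ for $0\le i\le n$, and $p_k,p'_k,q_k,q'_k$ for each equation. Let $\mathcal B$ consist of the following forms:

- (i) $aa$ and $bb$;
- (ii) $u_ib-am_i$ and $m_ib-av_i$;
- (iii) $u_0a$;
- (iv) $\sum_{i,j}\gamma^k_{ij}u_iv_j-ap_k-q_kb$;
- (v) $p_kb-ap'_k$ and $aq_k-q'_kb$.

The alphabet $\Theta$ also contains *outer* letters, namely $o$ and one letter $t_B$ for each $B\in\mathcal B$.

For a real vector $x$ with $x_0=1$, put $\nu_k=\sum_{i,j}\gamma^k_{ij}x_iv_j$ and $\mu_k=\sum_{i,j}\gamma^k_{ij}x_ju_i$. Define the signed grammar $Q^x$ by
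$$\begin{gathered}
Q_S=oo+\sum_Bt_Bt_B,\qquad Q_o=oo,\qquad Q_{t_B}=B,\qquad Q_a=Q_b=0,\\
Q_{u_i}=x_i\,aa,\qquad Q_{m_i}=x_i\,ab,\qquad Q_{v_i}=x_i\,bb,\\
Q_{p_k}=a\nu_k,\qquad Q_{p'_k}=\nu_kb,\qquad Q_{q_k}=\mu_kb,\qquad Q_{q'_k}=a\mu_k.
\end{gathered}$$
Substituting shows that $\phi$ fixes the forms (i), (ii) and (v), adds $aaa$ to the form (iii), and adds $-f_k(x)\,aabb$ to the form (iv). Hence the series
$$\phi(o)^2+\sum_B\big(t_B+\phi(B)\big)^2$$
is the same for all $x\in K$. Call it $H$.

**Lemma 5.2.** *The signed grammars over $\Theta$ with series $H$ are exactly the $Q^x$ with $x\in K$. Every letter has a private context in the support of $H$.*

*Proof.* Let $Q$ have series $H$. We compare it with $Q^*=Q^{x^*}$ for a fixed $x^*\in K$.

The terms of degree two give $Q_S=Q_S^*$. The terms of degree three are $\sum(tQ_t+Q_tt)$, summed over the outer letters, so Lemma 5.1 gives $Q_t=Q^*_t$ for outer $t$. The terms of degree four are $\sum(t\,\partial Q_t+Q_tQ_t+(\partial Q_t)\,t)$. By the same lemma, $\partial B-\partial^*B$ involves only outer letters, for each $B\in\mathcal B$. But every word of $\partial B$ or $\partial^*B$ retains one of the inner letters of $B$. Hence $\partial B=\partial^*B$, which is $aaa$ for the form (iii) and zero for the others.

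We now solve these equations in turn. From (i) and Lemma 5.1, $Q_a=Q_b=0$. From (ii),
$$Q_{u_i}bb=aQ_{m_i}b=aaQ_{v_i}.$$
All three are therefore $x_i\,aabb$ for some number $x_i$, and (iii) gives $x_0=1$.

From (iv), $a(Q_{p_k}-a\nu_k)=-(Q_{q_k}-\mu_kb)b$. So there is a linear combination $\zeta$ of letters such that
$$Q_{p_k}=a\nu_k+\zeta b,\qquad Q_{q_k}=\mu_kb-a\zeta.$$
By (v), $Q_{p_k}b=aQ_{p'_k}$ and $aQ_{q_k}=Q_{q'_k}b$. The first equation makes $\zeta$ a multiple of $a$, and the second makes it a multiple of $b$. Thus $\zeta=0$, and the same equations determine $Q_{p'_k}$ and $Q_{q'_k}$. We conclude that $Q=Q^x$. For $B$ of type (iv), the coefficient of $t_Baabb$ in its series is $-f_k(x)$, and so $x\in K$.

An outer letter $t$ has the private context $(\lambda,t)$. Each inner letter occurs in a word $yy'$ of a form $B$ of type (i), (ii) or (v). For such a word, $(t_B,y')$ is private to $y$, and $(t_By,\lambda)$ is private to $y'$. □

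### 5.2 Positive Weights

The remaining step adapts to trees the idea by which Turakainen (1969) turned signed automata into stochastic ones.

**Theorem 5.1.** *For every nonempty compact real algebraic set $K$ there is an independent distribution $\mathbb P$, with finite expected length, such that $\mathfrak F(\mathbb P)$ is homeomorphic to $K$ and all of its members are dense.*

*Proof.* Let $N=|\Theta|$, and take a new alphabet $Z=\{z_t:t\in\Theta\}$. For $\epsilon>0$, define an invertible linear substitution by
$$\psi(o)=\sum_{t\in\Theta}z_t,\qquad \psi(t)=\epsilon(z_t-z_o)\quad(t\ne o).$$
Extend $t\mapsto Q_t$ linearly, and put $\tilde Q_z=\psi(Q_{\psi^{-1}(z)})$ and $\tilde Q_S=\psi(Q_S)$. The substitution associated with $\tilde Q$ is $\psi\phi\psi^{-1}$. By Lemma 5.2, the signed grammars over $Z$ with series $\psi(H)$ are therefore exactly the $\tilde Q^x$ with $x\in K$.

For each $z\in Z$ we have $\psi^{-1}(z)=o/N+\kappa_z/\epsilon$, where the linear form $\kappa_z$ involves neither $o$ nor $\epsilon$. The forms $Q^x_t$ with $t\neq o$ do not involve $o$, so their images under $\psi$ have coefficients $O(\epsilon^2)$. Every coefficient of $\tilde Q^x_z$ is thus $1/N+O(\epsilon)$, and every coefficient of $\tilde Q_S$ is $1+O(\epsilon^2)$. These bounds are uniform on the compact set $K$. Fix $\epsilon$ so that all of the coefficients are positive. Setting every letter of $Z$ to 1 shows that the coefficients of $\tilde Q^x_z$ sum to $N$, and those of $\tilde Q_S$ to $N^2$.

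Define a dense PCFG $G_x$ over $Z\cup\{s\}$ as follows. The start symbol emits $s$ with probability $1/2$, and its binary probabilities are the coefficients of $\tilde Q_S/(2N^2)$. The nonterminal of $z$ emits $z$ with probability $2/3$, and its binary probabilities are the coefficients of $\tilde Q^x_z/(3N)$. Each nonterminal other than $S$ has on average $2/3$ nonterminal children, so derivations terminate and have finite expected size. With $\tau=2/(9N)$, a string $w$ over $Z$ has probability
$$\mathbb P(w)=\tfrac92\,\tau^{|w|}\,\psi(H)[w],$$
where the brackets denote a coefficient. This does not depend on $x$.

The context functions of the letters in $H$ are linearly independent by Lemma 5.2. This property is preserved by an invertible linear change of letters, and by nonzero factors depending only on length. As $s$ has a private context, $\mathbb P$ is independent.

Take any member of $\mathfrak F(\mathbb P)$ and put it in unit form by Lemma 3.2. Divide the binary weights of $S$ by $9\tau^2$, and all other binary weights by $\tau$. The result is a signed grammar with series $\psi(H)$, so it is $\tilde Q^x$ for some $x\in K$. This transformation is injective and takes $G_x$ to $\tilde Q^x$. Hence $\mathfrak F(\mathbb P)=\{G_x:x\in K\}$, and $x\mapsto G_x$ is an injective affine map. □

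**Corollary 5.1.** *It is $\forall\mathbb R$-hard to decide whether a dense anchored PCFG with rational parameters is the only member of its fibre.*

*Proof.* Apply the construction to (3), and output the grammar at the known rational point. All solutions lie in the unit cube, so a suitable rational $\epsilon$ can be computed in polynomial time. □

## 6 Discussion and Conclusion

Results of this kind go back to the universality theorem of Mnëv (1988) for point configurations, and our use of small arithmetic gadgets and repeated squaring belongs to that tradition. The closest precedent is the universality theorem of Shitov (2016) for nonnegative matrix factorization; Chistikov et al. (2017) also showed that such factorizations can require irrational entries. In those results the difficulty lies in choosing the hidden components, and this is the choice that anchors remove. In our constructions the hidden categories are forced, and each emits a single known word. What remains unknown is the bracketing, and that alone is enough for universality.

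For grammars, Cohen and Smith (2012) prove that unsupervised empirical risk minimization is NP-hard. Theorem 4.1 concerns the exact realization of a known distribution by an anchored grammar. Hsu et al. (2012) find numerically that unrestricted PCFGs are not identifiable at the sentence lengths they test, and give a randomized Jacobian test for local identifiability outside a set of measure zero. Theorem 4.3 shows that identifiability at all parameter values, which is what Clark and Fijalkow (2020) guarantee, is $\forall\mathbb R$-hard to decide. In particular, no condition that can be checked in polynomial time characterizes it, unless $\mathrm P=\exists\mathbb R$. Zubia and Jansen (2026) use the existential theory of the reals to study the identifiability of hidden Markov models, where bracketing plays no part.

Clark and Fijalkow explain the success of their experiments on dense, approximately anchored grammars by suggesting that equivalent parameter settings lie close together. Example 5.1 shows that this cannot follow from density and anchoring alone. It remains a counterexample when every lexical production is present, since the words of both grammars can be passed through the same slightly noisy channel. Our grammars are specially constructed, however, and we make no claim about the randomly drawn grammars of those experiments, or about natural languages.

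The three conditions thus have separate roles. Anchors tie the categories to observable words. Local unambiguity reduces the choice of a grammar from a system of real equations to a finite search over sets of productions, and strict upward monotonicity removes that search.

## References

Mikkel Abrahamsen, Anna Adamaszek, and Tillmann Miltzow. 2018. The art gallery problem is $\exists\mathbb R$-complete. In *Proceedings of STOC*. Numbering follows arXiv:1704.06969.

Sanjeev Arora, Rong Ge, Ravindran Kannan, and Ankur Moitra. 2012. Computing a nonnegative matrix factorization – provably. In *Proceedings of STOC*, pages 145–162.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. 1998. *Real Algebraic Geometry*. Springer.

Zhiyi Chi. 1999. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1):131–160.

Dmitry Chistikov, Stefan Kiefer, Ines Marušić, Mahsa Shirmohammadi, and James Worrell. 2017. Nonnegative matrix factorization requires irrationality. *SIAM Journal on Applied Algebra and Geometry*, 1(1):285–307.

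Alexander Clark and Nathanaël Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, 8:409–422.

Shay B. Cohen and Noah A. Smith. 2012. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3):479–526.

Daniel Hsu, Sham M. Kakade, and Percy Liang. 2012. Identifiability and unmixing of latent parse trees. In *Advances in Neural Information Processing Systems*. arXiv:1206.3137.

Richard M. Karp. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum.

Nikolai E. Mnëv. 1988. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, pages 527–543. Springer.

Yaroslav Shitov. 2016. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.

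Karl Stratos, Michael Collins, and Daniel Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *Transactions of the Association for Computational Linguistics*, 4:245–257.

Paavo Turakainen. 1969. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21(2):303–309.

Markel Zubia and Nils Jansen. 2026. On the computational complexity of hidden Markov model identification. arXiv:2610.09104.
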